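# The Price of Dependence in the Joint Distribution Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the dependence between $X$ and $Y$ can change the joint Rademacher average, which controls the Joint Distribution Discrepancy under the null hypothesis. For normalised kernels, such as the RBF kernel, independence is the most favourable case up to a constant. The average is then determined, with no logarithmic loss, by the top eigenvalues of the two marginal Gram matrices. Dependence multiplies it by at most a constant times $\sqrt{1+\min\{I_2,\log m\}}$, where $I_2$ is the Rényi mutual information of order two and $m$ is the sample size. This factor is attained, and no order below two, Shannon's included, can replace $I_2$. We derive a two-sample test, and show that for kernels that are only bounded, the Khintchine logarithm survives independence as a sharp factor $\sqrt{\log\log m}$.

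## 1 Introduction

To detect a shift in the joint law of inputs and targets, one needs to know how far apart two samples can look when no shift has occurred. Solera and Palazzi [1] study this for the Joint Distribution Discrepancy (JDD) of Long *et al.* [2], following Gretton *et al.* [3]. They bound a *joint Rademacher average* by $K/\sqrt m$, and warn that their proof treats $X$ and $Y$ as independent. Their use of McDiarmid's inequality is easily repaired by treating each pair as one variable. A question remains, however: **by how much can the average change when a joint law is replaced by the product of its marginals, and which measure of dependence governs the change?** This work answers both parts.

The average is the expected norm of a signed sum of rank-one operators. The noncommutative Khintchine inequality [4, 5] determines such a norm up to a factor $\sqrt{\log m}$, which turns out to be the whole effect we want to measure. Its refinements [6, 7] keep a dimensional logarithm. In the recent bound of Bandeira *et al.* [7], this term is at least $\sqrt{\log d}$ times the norm of the largest summand, in dimension $d$. Sharp estimates are known for matrices with independent entries, from Seginer [8] to Latała *et al.* [9] and Meller [10], but kernel features have no preferred basis. Chen and Sanz-Alonso [11] bound cross-covariances of sub-Gaussian vectors uniformly over the dependence. Bounded kernel features need not have a dimension-free sub-Gaussian constant, and for them dependence does matter. Our main tool, Theorem 4, is a basis-free extension of Seginer's theorem that quantifies this.

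## 2 Preliminaries

Let $\phi,\psi$ be measurable feature maps into separable real RKHSs. Their kernels $k_\phi,k_\psi$ are bounded by $K$. A kernel is *normalised* if $k(x,x)=K$ for all $x$. Let $(x_i,y_i)_{i\le m}$ be an i.i.d. sample from $p$, and let $\sigma_i$ be independent uniform signs. View $Z_i=\phi(x_i)\otimes\psi(y_i)$ as a rank-one operator, write $\|\cdot\|$ for the operator norm, and set

$$M=\sum_i\sigma_iZ_i,\qquad \nu=\max\Big\{\Big\|\sum_iZ_iZ_i^*\Big\|,\Big\|\sum_iZ_i^*Z_i\Big\|\Big\}^{1/2}.\tag{1}$$

Below, $f$ and $g$ range over the two unit balls, and $c,C$ are positive universal constants.

**Definition 1 (JDD and joint Rademacher average [1]).** Given a second, independent sample $(x_i',y_i')_{i\le m}$ from $q$, let

$$\mathrm{JDD}_b=\sup_{f,g}\frac1m\sum_i\big(f(x_i)g(y_i)-f(x_i')g(y_i')\big)=\frac1m\Big\|\sum_i(Z_i-Z_i')\Big\|,$$

$$R_m(p)=\mathbf E\sup_{f,g}\Big|\frac1m\sum_i\sigma_if(x_i)g(y_i)\Big|=\frac{\mathbf E\|M\|}{m}.$$

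When $p=q$, symmetrisation gives $\mathbf E\,\mathrm{JDD}_b\le2R_m(p)$.

In [1] these suprema are equated with Hilbert–Schmidt norms. They are in fact operator norms, as in the constrained covariance of [12], and can be much smaller. We keep the suprema. The Hilbert–Schmidt version is insensitive to dependence, since for normalised kernels $\mathbf E_\sigma\|M\|_{HS}^2=mK^2$ on every sample.

**Definition 2 (Rényi mutual information).** Let $p_\otimes=p_X\otimes p_Y$ and $\varrho=dp/dp_\otimes$. For $\alpha>1$,

$$I_\alpha(p)=\frac1{\alpha-1}\log\int\varrho^\alpha\,dp_\otimes,$$

with $I_\alpha=\infty$ if there is no density. Shannon's mutual information is at most $I_\alpha$ for every $\alpha>1$, and $I_2=\log(1+\chi^2(p\,\|\,p_\otimes))$.

Let $\lambda_X,\lambda_Y$ be the largest eigenvalues of the Gram matrices $(k_\phi(x_i,x_j))$ and $(k_\psi(y_i,y_j))$. The number

$$\Lambda_m=\frac{\sqrt K}{m}\Big(\mathbf E\sqrt{\lambda_X}+\mathbf E\sqrt{\lambda_Y}\Big)$$

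depends only on the marginals. For normalised kernels, $\nu^2=K\max\{\lambda_X,\lambda_Y\}$, so $\Lambda_m/2\le\mathbf E\nu/m\le\Lambda_m$.

## 3 The test

We first measure the cost of neglecting dependence.

**Theorem 1.** *Let both kernels be normalised.*

*(a) For every $p$ and $m$,*

$$\frac{\Lambda_m}{2\sqrt2}\le R_m(p)\le C\sqrt{1+\min\{I_2(p),\log m\}}\;\Lambda_m .$$

*In particular, $R_m(p_\otimes)$ is comparable to $\Lambda_m$, and*

$$c\le\frac{R_m(p)}{R_m(p_\otimes)}\le C\sqrt{1+\min\{I_2(p),\log m\}}.\tag{2}$$

*(b) For all large $m$ and all $t\ge0$, there are normalised kernels and a law with $I_2\le t$ for which the ratio in (2) is at least $c\sqrt{1+\min\{t,\log m\}}$.*

*(c) For every $\alpha\in(1,2)$, there are normalised kernels and laws $p_m$ with $I_\alpha(p_m)\to0$ for which the ratio is at least $c\sqrt{(2-\alpha)\log m}$ for all large $m$.*

The same quantities give a critical value.

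**Theorem 2.** *Let both kernels be normalised. Let $\hat\lambda$ be the larger of the top eigenvalues of the two marginal Gram matrices of the pooled sample. Fix $\delta\in(0,1)$ and $I\ge\min\{I_2(p),\log m\}$. If $p=q$, then with probability at least $1-\delta$,*

$$\mathrm{JDD}_b\le\frac{48}{m}\sqrt{K\hat\lambda\,\big(I+\log(6/\delta)\big)}.\tag{3}$$

Rejecting when (3) fails is therefore a test of level $\delta$. The choice $I=\log m$ is always allowed. When $I$ and $\hat\lambda/K$ are bounded, the threshold has order $K/m$, against $K/\sqrt m$ in [1].

If the kernels are only bounded, the natural scale is $\mathbf E\nu/m$. Independence then removes most of the Khintchine logarithm, but not all of it.

**Theorem 3.** *Let $X$ and $Y$ be independent and $m\ge3$. Then*

$$\frac{\mathbf E\nu}{\sqrt2\,m}\le R_m(p)\le C\sqrt{\log\log m}\;\frac{\mathbf E\nu}{m}.$$

*The factor $\sqrt{\log\log m}$ can be deleted if one kernel is normalised. In general it is attained, up to a constant, for infinitely many $m$.*

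## 4 Examples

Two constructions prove the sharpness claims. Both use a standard estimate. Suppose that $n$ disjoint cells each receive an expected number of sample points between $h/4$ and $h$, where $2\le n\le2h$ and $h$ is large. Let $n_j$ be the count in cell $j$ and $s_j$ the sum of its signs. Then

$$\mathbf E\max_j\sqrt{n_j}\le C\sqrt h,\qquad\mathbf E\max_j|s_j|\ge c\sqrt{h\log n}.\tag{4}$$

Indeed, Chernoff's bound gives the first inequality, and shows that $\min_j n_j\ge h/8$ with probability at least $1/2$. Given such a sample, the $s_j$ are independent simple random walks. By the lower bound for binomial tails, each has modulus at least $c\sqrt{h\log n}$ with probability at least $1/n$.

**Dependence on a small set (Theorem 1(b), (c)).** Let $d=\lfloor\sqrt m\rfloor$ and $1\le n<d$. Take $X$ uniform on $\{1,\dots,d\}$. If $X\le n$, set $Y=X$. Otherwise draw $Y$ afresh, uniformly on $\{n+1,\dots,d\}$. Both marginals are uniform, and

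$$\int\varrho^\alpha\,dp_\otimes=n\,d^{\alpha-2}+(1-n/d)^{2-\alpha}.\tag{5}$$

Use $\phi(a)=\psi(a)=e_a$, an orthonormal family, and put $h=m/d$. The eigenvalues $\lambda_X,\lambda_Y$ are maximal counts, so $\Lambda_m\le C\sqrt h/m$. The first $n$ diagonal entries of $M$ are sums of signs over cells. By (4) and Theorem 1(a), the ratio in (2) is at least $c\sqrt{1+\log n}$.

By (5), $I_2=\log(n+1)$. For (b), take $n=\min\{\lfloor e^t\rfloor,d\}-1$ if $t\ge\log2$, and take a product law otherwise. For (c), take $n=\lfloor d^{1-\alpha/2}\rfloor$, which makes (5) tend to $1$. By continuity in the kernel values, the same examples work for RBF kernels on widely separated points.

**Independence with many scales (Theorem 3).** Let $L$ be a large integer, $R=L^2$ and $m=LR^{3L}$. Let $X,Y$ be i.i.d. on $\{0,\dots,L\}$, with $\Pr(X=a)=c_0R^{-3a}$, where $c_0\in[1/2,1]$. Take $\phi(a)=\psi(a)=R^{2a-L}e_a$. Rescaling the features to meet the bound $K$ does not affect $\mathbf E\|M\|/\mathbf E\nu$.

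Put $s=a+b-L$. The cell $(a,b)$ has summands of norm $R^{2s}$ and expected count $c_0^2LR^{-3s}$. The $L+1$ cells with $s=0$ lie in distinct rows and columns. By (4), they contribute at most $C\sqrt L$ to $\mathbf E\nu$, and they force $\mathbf E\|M\|\ge c\sqrt{L\log L}$.

The quantity $\nu$ is subadditive over cells, and any other cell contributes $R^{2s}\,\mathbf E\sqrt{\text{count}}$. For $s<0$, this is at most $L^{s+1/2}$ by Jensen's inequality. For $s>0$, it is at most $L^{1-2s}$, because the square root of a count is at most the count. Each $s\ne0$ has at most $L$ cells, so $\mathbf E\nu\le C\sqrt L$. Since $\log L$ is comparable to $\log\log m$, the factor in Theorem 3 is attained.

## 5 Limitations and conclusions

For normalised kernels, treating $X$ and $Y$ as independent never overestimates the joint Rademacher average by more than a constant factor. It is accurate up to a constant when $I_2$ is bounded, while small Shannon information gives no such guarantee.

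The bound (2) is sharp over all laws with a given bound on $I_2$, but not for each individual law and kernel. Using (3) with $I<\log m$ requires prior knowledge about $p$. The constant $48$ is not optimised, and we have run no numerical experiments.

## 6 Appendices

### 6.1 Preliminaries to the proofs

We use three published facts.

- **(F1)** For vectors $h_i$ in a Hilbert space, $\mathbf E\|\sum\sigma_ih_i\|\ge(\frac12\sum\|h_i\|^2)^{1/2}$ [18].
- **(F2)** Let $S=\sum\xi_i$ be a sum of independent symmetric vectors in a separable Banach space. If $\Pr(\|S\|>t_0)\le1/24$, then $\mathbf E\|S\|\le C(t_0+\mathbf E\max_i\|\xi_i\|)$. This is Hoffmann-Jørgensen's inequality [19, Proposition 6.8].
- **(F3)** Let $\mathcal T(x)$ be Cayley's tree function, the smallest nonnegative solution of $\mathcal T=xe^{\mathcal T}$, for $0\le x<1/e$. Summing over maps $f$ of $\{1,\dots,s\}$ into itself with no fixed point [20, Section II.5],
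$$\sum_{s\ge0}\frac{x^s}{s!}\sum_fN^{\#\text{cycles}(f)}=\exp\Big(N\sum_{\ell\ge2}\frac{\mathcal T(x)^\ell}{\ell}\Big).$$

In this subsection, $Z_i=a_i\otimes b_i$, where the pairs $(a_i,b_i)$ of Hilbert space vectors are independent but otherwise arbitrary. Define $M$ and $\nu$ by (1), and note that $\|Z_i\|\le\nu$.

**Definition 3.** For $\tau>0$, put $\bar Z_i=Z_i\mathbf 1\{\|Z_i\|\le\tau\}$. Call $\tau$ *admissible* if $\|\sum_i\mathbf E\bar Z_i\bar Z_i^*\|\le\tau^2$ and $\|\sum_i\mathbf E\bar Z_i^*\bar Z_i\|\le\tau^2$. With primes denoting an independent copy, let

$$N_\tau=\tau^{-4}\sum_{i,j}\mathbf E\langle\bar Z_i,\bar Z_j'\rangle_{HS}^2.$$

Thus $\tau^2\sqrt{N_\tau}$ is the Hilbert–Schmidt norm of the covariance operator of $\sum\sigma_i\bar Z_i$.

**Theorem 4.** *(a) If $\tau$ is admissible and $t>0$, then*

$$\Pr\big(\nu\le\tau,\ \|M\|>10\tau+2\nu\sqrt t\big)\le\frac{N_\tau}{e^t-1}.$$

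*(b) If $0<\mathbf E\nu<\infty$, then $\tau=48\,\mathbf E\nu$ is admissible, and*

$$\mathbf E\nu/\sqrt2\le\mathbf E\|M\|\le C\sqrt{\log(e+N_\tau)}\;\mathbf E\nu .$$

For a matrix with i.i.d. symmetric entries, $\nu$ is the largest norm of a row or column, and admissibility gives $N_\tau\le1$. So (b) contains Seginer's theorem [8] for symmetric entries.

The proof counts the large singular values of $M$ and uses this count in place of the dimension. Lemma 1 adapts the exchangeable-pair argument of Mackey *et al.* [17]. Lemma 2 is a version of the weighted Ihara–Bass formula [13], used for norm bounds in [14]. The second moment of a characteristic polynomial was used in [15], and Mohanty and Rajaraman [16] combined it with Jensen's formula to count outliers. The additional ingredient here is Lemma 3, which lets us estimate that moment for arbitrary directions and arbitrary dependence.

**Lemma 1.** *Let $S=\sum\sigma_iA_i$, where the $A_i$ are fixed symmetric matrices with $\|\sum A_i^2\|\le\nu^2$ and $\nu>0$. Let $n_\theta$ count the eigenvalues of $S$ above $\theta\ge0$. Then*

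$$\mathbf E\exp\frac{(\lambda_{\max}(S)-\theta)_+^2}{4\nu^2}\le1+2\,\mathbf En_\theta .$$

*Proof.* Let $f(x)=(x-\theta)_+^{j+1}$ with $j\ge2$. Convexity of $f'$ gives $(a-b)(f(a)-f(b))\le\frac12(a-b)^2(f'(a)+f'(b))$. Expanding in the eigenbases of symmetric matrices $A$ and $B$, we obtain

$$\operatorname{tr}\big[(A-B)(f(A)-f(B))\big]\le\tfrac12\operatorname{tr}\big[(A-B)^2(f'(A)+f'(B))\big].$$

Take $A=S$, and let $B$ be $S$ with $\sigma_i$ flipped. By exchangeability, $\mathbf E\,\sigma_i\operatorname{tr}A_if(S)\le\mathbf E\operatorname{tr}A_i^2f'(S)$. Summing over $i$ gives $\mathbf E\operatorname{tr}Sf(S)\le\nu^2\,\mathbf E\operatorname{tr}f'(S)$.

Put $m_j=\mathbf E\operatorname{tr}(S-\theta)_+^j$ and $m_0=\mathbf En_\theta$. Since $\theta\ge0$, we get $m_{j+2}\le(j+1)\nu^2m_j$ for $j\ge2$. Also $m_2^2\le m_0m_4\le3\nu^2m_0m_2$. Hence $m_{2j}\le3(2j-1)!!\,\nu^{2j}m_0$ for $j\ge1$. Summing the exponential series gives the bound $1+3(\sqrt2-1)m_0$. ∎

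Write $Z_i=w_i\,u_i\otimes v_i$, with unit vectors $u_i,v_i$ and $w_i\ge0$. Let $U,V$ have columns $u_i,v_i$, and set

$$D=\operatorname{diag}(\sigma_iw_i),\quad G=U^*U-\mathrm{Id},\quad H=V^*V-\mathrm{Id},\quad F(\zeta)=\det(\mathrm{Id}-\zeta\,GDHD).$$

The matrices $G$ and $H$ have zero diagonal. Let $n$ be the number of singular values of $M$ above $10$. For a fixed sample we work in the finite-dimensional spans of the $u_i$ and of the $v_i$.

**Lemma 2.** *If $\nu\le1$, then $F$ has at least $n$ zeros in $(0,1/81)$, counted with multiplicity.*

*Proof.* Put $Q=\operatorname{diag}(U,V)$ and $J=\begin{pmatrix}0&D\\D&0\end{pmatrix}$. Then $QJQ^*=\tilde M:=\begin{pmatrix}0&M\\M^*&0\end{pmatrix}$. Moreover $QJ^2Q^*\preceq\mathrm{Id}$ and $\|J\|\le1$. For $0\le z\le1/9$, Sylvester's determinant identity gives

$$F(z^2)=\det\big(\mathrm{Id}-z(Q^*Q-\mathrm{Id})J\big)=\det(\mathrm{Id}+zJ)\det A(z),$$

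where $A(z)=\mathrm{Id}-Q\,zJ(\mathrm{Id}+zJ)^{-1}Q^*$ is symmetric.

Since $x/(1+x)\ge x-2x^2$ for $|x|\le1/2$, we have $A(z)\preceq(1+2z^2)\mathrm{Id}-z\tilde M$. So $A(1/9)$ has at least $n$ negative eigenvalues, while $A(0)=\mathrm{Id}$. Each of the $n$ lowest eigenvalues therefore vanishes somewhere in $(0,1/9)$. Where $j$ of them vanish together, $\det A$ has a zero of order at least $j$. ∎

For $z=(w,u,v)$ and $z'=(w',u',v')$, define

$$g(z,z')=w^2\langle u,u'\rangle^2,\qquad h(z,z')=w^2\langle v,v'\rangle^2.$$

Put $z_i=(w_i,u_i,v_i)$. Given an index set $W$, let $g_i=\sum_{j\in W\setminus\{i\}}g(z_i,z_j)$, and define $h_i$ likewise.

A *mixed map* on $W$ is a map $f:W\to W$ with no fixed point, together with colours $c_i\in\{g,h\}$ such that every cycle of $f$ contains both colours. Its weight is $\prod_{i\in W}c_i(z_i,z_{f(i)})$. Let $\Phi(W)$ be the total weight of all mixed maps, with $\Phi(\emptyset)=1$.

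**Lemma 3.** $\prod_{i\in W}\sqrt{g_ih_i}\le\Phi(W)$.

*Proof.* Expand the square of the left side as

$$\prod_ig_ih_i=\sum_{a,b}\prod_ig(z_i,z_{a(i)})\,h(z_i,z_{b(i)}),$$

where $a,b$ range over maps of $W$ with no fixed point. Fix $a$ and $b$. Join two distinct points in each cycle of $a$, and do the same for $b$. The resulting graph is a union of two matchings, so it is bipartite. Thus some $W_1\subset W$ neither contains nor misses any cycle of $a$ or of $b$.

Define one coloured map by following $a$ with colour $g$ on $W_1$, and $b$ with colour $h$ off $W_1$. Define a second by making the opposite choice at each point. A one-coloured cycle in either map would be a cycle of $a$ or $b$ lying on one side of the partition. So both maps are mixed. They determine $(a,b)$, and the product of their weights is the term indexed by $(a,b)$. The sum is therefore at most $\Phi(W)^2$. ∎

**Lemma 4.** *If $1$ is admissible and all $w_i\le1$, then $\mathbf E[n\mathbf 1\{\nu\le1\}]\le N_1/5$.*

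*Proof. Step 1: averaging over the signs.* Fix a sample with $\nu\le1$, and let $r=1/49$. Write $F(\zeta)=\sum_k(-\zeta)^ke_k$. We have $F(0)=1$ and $(81/49)^2>e$. Lemma 2, Jensen's formula and Jensen's inequality give

$$e^n\le\frac1{2\pi}\int_0^{2\pi}|F(re^{i\theta})|^2d\theta=\sum_kr^{2k}e_k^2 .$$

Write $w_S=\prod_{i\in S}w_i$, and similarly for other products. By the Cauchy–Binet formula,

$$e_k=\sum_{|S|=|T|=k}\sigma_S\sigma_T\,\beta(S,T),\qquad\beta(S,T)=w_Sw_T\det G[S,T]\det H[T,S].$$

A quadruple $(S,T,S',T')$ contributes to $\mathbf E_\sigma e_k^2$ only if each index $i$ of its union $W$ belongs to exactly $d_i\in\{2,4\}$ of the four sets.

Apply Hadamard's inequality once to the rows and once to the columns. This gives $w_Sw_T\det G[S,T]^2\le(g_Sg_T)^{1/2}$, and likewise for $H$. Since $\sum d_i=4k$,

$$r^{2k}\,|\beta(S,T)\beta(S',T')|\le\prod_{i\in W}r^{d_i/2}(g_ih_i)^{d_i/4}.$$

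Each index has six membership patterns with $d_i=2$ and one with $d_i=4$. Therefore

$$\mathbf E_\sigma e^n\le\sum_W\prod_{i\in W}\sqrt{g_ih_i}\,\big(6r+r^2\sqrt{g_ih_i}\big).$$

Now $\sum_{i\in W}g_i\le\sum_{j\in W}\sum_iw_i^2\langle u_i,u_j\rangle^2\le|W|$, because $\nu\le1$. The same holds for $h$, so $\sum_{i\in W}\sqrt{g_ih_i}\le|W|$. By the arithmetic–geometric mean inequality, the product of the factors in parentheses is at most $(6r+r^2)^{|W|}\le8^{-|W|}$. Lemma 3 now gives

$$\mathbf E_\sigma\exp\big(n\mathbf 1\{\nu\le1\}\big)\le\sum_W8^{-|W|}\Phi(W).\tag{6}$$

This also holds when $\nu>1$, because of the term $W=\emptyset$.

*Step 2: averaging over the sample.* Let $\mu$ be the sum of the laws of the $z_i$. By independence and nonnegativity,

$$\mathbf E\sum_{|W|=s}\Phi(W)\le\frac1{s!}\int\Phi(\{1,\dots,s\})\,d\mu^{\otimes s}.$$

Admissibility gives $\int g(z,z')\,d\mu(z)\le1$ and $\int h(z,z')\,d\mu(z)\le1$ for every $z'$. For a fixed mixed map, integrate out the vertices that are not on cycles, starting from the leaves. Each gives a factor at most $1$.

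To treat the cycles, let $\mathsf G,\mathsf H$ be the operators on $L^2(w^2\mu)$ with kernels $\langle u,u'\rangle^2$ and $\langle v,v'\rangle^2$. They are positive semidefinite and of trace class. By Schur's test they are contractions, and $\operatorname{tr}\mathsf{GH}=N_1$.

A cycle contributes $\operatorname{tr}(B_1\cdots B_\ell)$, where each $B_j$ is $\mathsf G$ or $\mathsf H$ and both occur. Rewrite this as $\operatorname{tr}\prod_j(B_j^{1/2}B_{j+1}^{1/2})$, with $B_{\ell+1}=B_1$. At least two factors equal $\mathsf G^{1/2}\mathsf H^{1/2}$ or its adjoint, and all factors are contractions. So the cycle contributes at most $\|\mathsf G^{1/2}\mathsf H^{1/2}\|_{HS}^2=N_1$.

A map on $s$ points has at most $2^s$ colourings. We may therefore apply (F3) with $x=1/4$, where $\mathcal T(1/4)<1/2$. The expectation of (6) is at most $\exp(N_1(\log2-\frac12))\le e^{N_1/5}$. Jensen's inequality finishes the proof. ∎

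*Proof of Theorem 4.* (a) Rescale so that $\tau=1$. Truncation changes nothing on $\{\nu\le1\}$, so we may assume that all $w_i\le1$. Condition on the sample and apply Lemma 1 to $\tilde M$, with $\theta=10$. Lemma 4 then gives

$$\mathbf E\Big[\Big(\exp\frac{(\|M\|-10)_+^2}{4\nu^2}-1\Big)\mathbf 1\{0<\nu\le1\}\Big]\le N_1 .$$

Markov's inequality proves (a).

(b) For the lower bound, apply (F1) to $M^*f$ and $Mg$, conditionally on the sample, and optimise over unit vectors $f,g$.

For admissibility, fix a unit vector $f$ and put $\Xi=\sum\|\bar Z_i^*f\|^2\le\nu^2$ and $y=\mathbf E\Xi$. The terms are independent and lie in $[0,\tau^2]$, so $\mathbf E\Xi^2\le y^2+\tau^2y$. By Hölder's inequality,

$$y^3\le(\mathbf E\sqrt\Xi)^2\,\mathbf E\Xi^2\le(\mathbf E\nu)^2(y^2+\tau^2y).$$

If $y>\tau^2$, this gives $y\le2(\mathbf E\nu)^2<\tau^2$, a contradiction. The other condition follows in the same way.

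Finally, $\Pr(\nu>\tau)\le1/48$. Part (a) with $t=\log(2+48N_\tau)$ gives $\Pr(\|M\|>10\tau+2\tau\sqrt t)\le1/24$. Apply (F2), using $\max_i\|Z_i\|\le\nu$. ∎

### 6.2 Proof of Theorem 1

Parts (b) and (c) were derived from (a) in Section 4. For (a), rescale so that $K=1$. Then $\|Z_i\|=1$ and $\nu\ge1$. Put

$$a=\|\mathbf E\,\phi(x)\otimes\phi(x)\|,\qquad b=\|\mathbf E\,\psi(y)\otimes\psi(y)\|,\qquad\tau_0^2=\max\{1,ma,mb\}.$$

A level $\tau\ge1$ causes no truncation, and it is admissible exactly when $\tau\ge\tau_0$.

Let $\mathsf K_\phi$ on $L^2(p_X)$ and $\mathsf K_\psi$ on $L^2(p_Y)$ be the operators with kernels $k_\phi^2$ and $k_\psi^2$. Since $\int k_\phi(x,x')^2\,dp_X(x')\le a$, Schur's test gives $\|\mathsf K_\phi\|\le a$. Likewise $\|\mathsf K_\psi\|\le b$. If $I_2<\infty$, two independent draws from $p$ satisfy

$$\mathbf E\,k_\phi(x,x')^2k_\psi(y,y')^2=\big\langle\varrho,(\mathsf K_\phi\otimes\mathsf K_\psi)\varrho\big\rangle_{L^2(p_\otimes)}\le ab\,e^{I_2}.$$

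In every case the left side is at most $a$. Since $m^2ab\le\tau_0^4$ and $m^2a\le m\tau_0^4$,

$$N_\tau\le(\tau_0/\tau)^4\min\{e^{I_2},m\}\qquad(\tau\ge\tau_0).\tag{7}$$

The level $48\,\mathbf E\nu$ is admissible and exceeds $1$, so (7) applies to it. Theorem 4(b) and $\Lambda_m/2\le\mathbf E\nu/m\le\Lambda_m$ give the first claim. Applying that claim also to $p_\otimes$, which has $I_2=0$ and the same $\Lambda_m$, gives (2). ∎

### 6.3 Proof of Theorem 2

Take $K=1$ and $L=I+\log(6/\delta)$. Under the null hypothesis, independently swapping $(x_i,y_i)$ with $(x_i',y_i')$ preserves the law of the data and leaves $\hat\lambda$ unchanged. We may therefore replace $m\,\mathrm{JDD}_b$ by $\|\sum\sigma_i(Z_i-Z_i')\|\le\|M\|+\|M'\|$. Each sample has $\nu\le\sqrt{\hat\lambda}$, so it suffices to show that

$$\Pr(\|M\|>24\nu\sqrt L)\le\delta/2 .$$

Apply Theorem 4(a) with $t=L$ at every level $\tau_j=2^j\tau_0$, $j\ge0$. By (7), the exceptional events have total probability at most $\frac{16}{15}e^I/(e^L-1)\le16\delta/75$.

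If $\tau_0>1$, testing against a top eigenvector of the relevant marginal operator bounds $\nu^2$ below by a sum of independent $[0,1]$-valued variables, whose total mean is $\tau_0^2$. Chernoff's bound gives $\nu^2\ge\tau_0^2-\tau_0\sqrt{2L}$, except with probability $e^{-L}\le\delta/6$. This implies $\tau_0\le\nu+\sqrt{2L}$, which also holds when $\tau_0=1$.

Outside these events, take the least $j$ with $\nu\le\tau_j$. Since $\nu\ge1$ and $L\ge\log6$, we have $\tau_j\le\max\{\tau_0,2\nu\}\le\nu(1+\sqrt{2L})$. Hence

$$\|M\|\le\nu\big(10+10\sqrt{2L}+2\sqrt L\big)\le24\nu\sqrt L.$$

The total failure probability is less than $\delta/2$. ∎

### 6.4 Proof of Theorem 3

Assume $\mathbf E\nu>0$, since otherwise $M=0$. Put $\tau=48\,\mathbf E\nu$, $\xi=\|\phi(x)\|$ and $\eta=\|\psi(y)\|$. For an event $E$, let $\Gamma(E)=m\,\mathbf E[\bar Z_1\otimes\bar Z_1;E]$, an operator on the Hilbert–Schmidt class. It is additive in $E$, and $\tau^2\sqrt{N_\tau}=\|\Gamma(\{\xi\eta\le\tau\})\|_{HS}$. For every event,

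$$\|\Gamma(E)\|_{HS}\le m\tau^2\Pr(E).\tag{8}$$

Now let $E=E_1\times E_2$ be a product event contained in $\{\xi\eta\le\tau\}$. By independence, $\Gamma(E)=mA\otimes B$, where $A=\mathbf E[\phi\otimes\phi;E_1]$ and $B=\mathbf E[\psi\otimes\psi;E_2]$. Admissibility gives $m\|A\|\operatorname{tr}B\le\tau^2$ and $m\|B\|\operatorname{tr}A\le\tau^2$. Consequently

$$\|\Gamma(E)\|_{HS}^2\le m^2\,\|A\|\operatorname{tr}A\,\|B\|\operatorname{tr}B\le\tau^4.\tag{9}$$

If one kernel is normalised, then $\{\xi\eta\le\tau\}$ is itself a product event. So $N_\tau\le1$, and Theorem 4(b) gives the bound without a logarithm.

In general, break ties at random to write $\xi$ and $\eta$ as nonincreasing functions of uniform variables $s,t\in(0,1)$, with $(x,s)$ independent of $(y,t)$. Since $\Pr(\max_i\|Z_i\|>\tau)\le1/48$, we have $\Pr(\xi\eta>\tau)\le1/m$. By monotonicity, $\xi\eta>\tau$ implies $st\le1/m$.

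Let $\ell=\lceil\log_2m\rceil$. The product events

$$E_j=\{2^{-j-1}<s\le2^{-j},\ t>2^{j+1}/m\},\qquad0\le j<\ell,$$

are disjoint and lie in $\{\xi\eta\le\tau\}$. The complement of their union has probability at most $(\ell+1)/m$. By (8) and (9), $\sqrt{N_\tau}\le2\ell+1$. Theorem 4(b) gives both stated inequalities, and Section 4 gives sharpness. ∎
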